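# Coded Neural Fisher Discriminant Analysis: Narrow Optimal Embeddings in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) asks for the two-layer network that best separates $K$ classes under Fisher's criterion. For ReLU activation, the known exact method takes time exponential in the rank of the data and uses $K-1$ sets of neurons. We give an exact randomized method whose running time is polynomial in all parameters, and which shares neurons between classes through a linear code. Let $\alpha$ be the largest number of inputs per dimension in any subspace. For distinct inputs with a bias coordinate and arbitrary labels, our network has $\tilde O(K+\alpha\sqrt K)$ neurons. No general position assumption is needed. More precisely, up to logarithmic factors, the worst-case optimal width equals the shortest length of a real $K$-dimensional code with $\alpha$ disjoint recovery sets per coordinate. For random labels on any such inputs, the optimal width is $\alpha+K$ up to logarithmic factors.

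## 1. Introduction

In this work, we study how much time and how many neurons an optimal Fisher embedding requires. Bartan & Pilanci (2022) introduced NFDA by replacing the linear map of Fisher (1936) with a two-layer network. Their Theorems 3.1 and 4.1 solve the ReLU problem to global optimality. For $n$ samples of rank $r$, their method enumerates all $P\le 2r(e(n-1)/r)^r$ activation patterns and returns up to $2P(K-1)$ neurons.

We improve both factors in this bound. The enumeration can be avoided by ordinary interpolation if one accepts about $n$ neurons, so the substance of our results is the width. We replace $P$ by the *density* $\alpha$ of the inputs, up to logarithms. The density is at most $n$, and it equals $\lceil n/r\rceil$ in general position.

Our main contribution concerns the factor $K-1$. This factor is unavoidable when fitting arbitrary vector targets: if $n\approx\alpha r$ and $r\ge K$, counting parameters shows that $\Omega(K\alpha)$ neurons are needed. The targets of Fisher's problem have more structure, which we exploit by choosing the second layer weights from a code. Let $N(K,\tau)$ be the least number of vectors in $\mathbb R^K$ such that each unit vector is spanned by $\tau$ disjoint subsets of them. For pairwise non-parallel inputs we prove the following.

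- An optimal network with $\tilde O(K+\alpha\sqrt K)$ neurons can be computed in polynomial time.
- There is always an optimal network with $\tilde O(N(K,\alpha))$ neurons, and some datasets require $N(K,\alpha)/4$. In particular, $O(\alpha+K)$ neurons do not always suffice.
- For every such set of inputs and uniformly random labels, the optimal width is $\alpha+K$ up to logarithmic factors.

Repeated and parallel inputs are also treated, and the running time is polynomial for every dataset.

### 1.1. Related Work

The method of Bartan & Pilanci (2022) builds on the convex formulations of Pilanci & Ergen (2020) and Mishkin et al. (2022). The closest width bounds come from the study of memorization. On arbitrary distinct inputs, $n$ neurons with biases fit any targets (see Bubeck et al., 2020). For inputs in general position in $\mathbb R^d$, the construction of Baum (1988) leads to $4\lceil n/d\rceil$ ReLU neurons for scalar targets (Bubeck et al., 2020) and $4n/d+4K$ neurons for $K$ classes (Yun et al., 2019). These bounds are better than ours where they apply. Theorem 4.1 shows that the latter does not extend to arbitrary inputs with $\alpha$ in place of $n/d$, and determines what replaces it. Madden & Thrampoulidis (2024) treat smooth activations on generic inputs.

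The codes we use are real versions of the private information retrieval codes of Fazeli et al. (2015), which are closely related to locally decodable codes (Katz & Trevisan, 2000). Using recovery sets to spread load is the idea behind batch codes (Ishai et al., 2004). Our partition theorem is in the spirit of random sampling in matroids (Karger, 1998), but each part must also span no other data point. Its potential function is reminiscent of lower bounds for two-query codes (Goldreich et al., 2006). We are not aware of an earlier link between these codes and network width.

### 1.2. Notation

The samples are $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[n]$, with $K\ge2$. Class $k$ has $n_k\ge1$ samples, and the inputs have rank $r\ge1$. Running times refer to rational data. We write $e_k$ for unit vectors and $(t)_+=\max(0,t)$. The symbol $\tilde O$ hides a factor $O(\log^3 n)$.

Choose one nonzero input on each line through the origin that contains one, and call the resulting set $Z$. Thus $x_i=t_iz_i$ with $z_i\in Z$. The density is

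$$\alpha:=\max_{\emptyset\ne A\subseteq Z}\left\lceil \frac{|A|}{\dim\operatorname{span}A}\right\rceil. \tag{1}$$

It equals the least number of linearly independent sets that partition $Z$, and it is computable in polynomial time (Edmonds, 1965). We abbreviate

$$\Lambda(M):=25\,\lceil\log_2(2nM)\rceil\,\log_2^2(2r).$$

## 2. Preliminaries

### 2.1. The NFDA Problem

A network of width $m$ is a map $f(x)=\sum_{j=1}^m(x^Tw_j^{(1)})_+w_j^{(2)}$ with $w_j^{(2)}\in\mathbb R^{K-1}$. Let $\mu_k$ be its mean on class $k$ and $\mu$ its overall mean. Given weights $\omega_k>0$, define

$$S_W(f)=\sum_i\omega_{y_i}(f(x_i)-\mu_{y_i})(f(x_i)-\mu_{y_i})^T,\qquad S_B(f)=\sum_kn_k(\mu_k-\mu)(\mu_k-\mu)^T.$$

The NFDA problem, over networks of all widths, is

$$\max_f\ \frac{\det S_B(f)}{\det S_W(f)}. \tag{2}$$

Taking $\omega_k=1$ gives the multiclass problem of Bartan & Pilanci (2022). Taking $K=2$ and $\omega_k=1/(n_k-1)$ gives their binary problem, up to a constant factor. The ratio is read as $0$ if the numerator vanishes, and as $+\infty$ if only the denominator does. We exclude the trivial case in which it is $0$ for every network.

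If $\det S_B(f)\neq0$, an invertible linear change of the output makes $f$ *normalized*, meaning that $\mu_k-\mu_K=e_k$ for all $k<K$. This preserves the width and the ratio, and all normalized networks have the same $S_B$.

We call $f$ **optimal** if, once normalized, it satisfies $S_W(f)\preceq S_W(g)$ for every normalized network $g$. An optimal network maximizes (2). The definition also rules out networks that make (2) infinite by collapsing one output direction while neglecting the others.

**Lemma 2.1** (Target values). *One can compute in polynomial time vectors $v_z\in\mathbb R^{K-1}$, $z\in Z$, and a matrix $U$ such that the values*

$$f^*(x_i)=|t_i|\,v_{z_i}+Ux_i \tag{3}$$

*are normalized and have the following properties.*

*(a) Some network takes these values. A normalized network is optimal if and only if it takes them up to an additive constant. If the maximum in (2) is finite, then every maximizer is optimal.*

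*(b) If no two inputs point in opposite directions, then one can take $U=0$ and compute $c_1,\dots,c_K\in\mathbb R^{K-1}$ with*

$$v_z=\frac{\sum_{i:z_i=z}t_i\,c_{y_i}}{\sum_{i:z_i=z}\omega_{y_i}t_i^2}. \tag{4}$$

The hypothesis of (b) holds whenever the inputs have a constant bias coordinate or are nonnegative.

### 2.2. Isolated Sets

We call $C\subseteq Z$ *isolated* if it is linearly independent and $Z\cap\operatorname{span}C=C$. Every singleton is isolated. Four neurons can place arbitrary values $s_z\in\mathbb R$ on an isolated set, by a variant of the construction in (Baum, 1988; Bubeck et al., 2020).

Choose $a,b$ with $z^Ta=(s_z)_+$ and $z^Tb=(-s_z)_+$ for $z\in C$. Choose $g$ orthogonal to $C$ and to no other point of $Z$. Scale it so that $|z^Tg|>|z^Ta|+|z^Tb|$ on $Z\setminus C$. Then

$$\phi(x)=(x^T(g+a))_++(x^T(g-a))_+-(x^T(g+b))_+-(x^T(g-b))_+ \tag{5}$$

equals $s_z$ on $C$ and vanishes on $Z\setminus C$. Since $(t)_+=(|t|+t)/2$ and the linear terms cancel, $\phi(tz)=|t|\phi(z)$ for all real $t$. The weights can be found in polynomial time.

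### 2.3. Codes with Disjoint Recovery Sets

A *$(K,\tau)$-code of length $M$* is a list $a_1,\dots,a_M\in\mathbb R^K$ together with, for each $k\in[K]$, a family of $\tau$ pairwise disjoint sets $R\subseteq[M]$ such that $e_k\in\operatorname{span}\{a_j:j\in R\}$. These are the *recovery sets* of $k$. Recovery sets of different coordinates may overlap. The least possible length is $N(K,\tau)$.

Repeating each unit vector $\tau$ times gives length $K\tau$. The following bounds adapt standard arguments (Fazeli et al., 2015; Ishai et al., 2004; Katz & Trevisan, 2000) to the real field.

**Lemma 2.2** (Code lengths). *There are explicit codes with entries in $\{0,1\}$ showing that*

*(a) $N(K,\tau)\le 8K+4\tau\sqrt K$;*

*(b) $N(K,\tau)\le 2\tau K^\varepsilon+(2K^\varepsilon)^{\lceil2^{1/\varepsilon}\rceil}$ for every $0<\varepsilon\le1$;*

*(c) $N(K,K)=O(K^{16/11})$.*

*On the other hand, $N(K,K)=\Omega(K\log K/\log\log K)$.*

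## 3. Fully Polynomial NFDA for Binary Class Problems

By (5), fitting values on a subset of $Z$ without disturbing the other points reduces to partitioning that subset into isolated sets. Linear independence is not enough for this, since an independent set may span many other data points. We show that a *random* subset with sampling rate $1/\alpha$ always has a short partition with high probability.

For a subspace $S$ and $z\in Z\setminus S$, the *$S$-class* of $z$ is $Z\cap\big((S+\mathbb Rz)\setminus S\big)$. These classes partition $Z\setminus S$. Let $q_S(z)$ be the size of the class of $z$. For subspaces $S,F\subseteq V$ with $S\cap F=0$, define the set of *blocked* points

$$B_{V,S}(F):=\{z\in Z\cap(V\setminus S):\ z\in S+F\ \text{ or }\ q_F(z)\ge2\}. \tag{6}$$

Suppose that $F$ is the span of an isolated set $C$ and that $z\in Z\cap(V\setminus S)$ is not blocked. Then $C\cup\{z\}$ is isolated, and its span still meets $S$ only in $0$. Algorithm 1 grows isolated sets in this way.

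---

**Algorithm 1** Partition into isolated sets

**Input:** A random draw of sets $J_z\subseteq[M]$, $z\in Z$, and a sampler for their distribution.

1. Set $L=\lceil\log_2(2nM)\rceil$, $V_0=\operatorname{span}Z$, and $V_1=V_2=\dots=0$.
2. Choose $T$ uniformly from $[2nr]$. Run $T-1$ trials on fresh draws, keeping only their changes to the spaces $V_l$.
3. Run one trial on the given draw.

**Trial:** Let $Y_j=\{z:j\in J_z\}$, and write $B_l(C)=B_{V_l,V_{l+1}}(\operatorname{span}C)$. For each $j\in[M]$ and each $l$ with $V_l\ne0$, set $E=Y_j\cap(V_l\setminus V_{l+1})$ and repeat the following until $E$ is empty.

- Starting from $C=\emptyset$, add points of $E\setminus B_l(C)$ to $C$ one at a time, as long as possible.
- If $|B_l(C)|>4\alpha L|C|$, replace $V_{l+1}$ by $V_{l+1}+\operatorname{span}C$ and abort the trial.
- Otherwise record $C$ as a part of $Y_j$ and remove it from $E$.

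**Output:** The partitions from the last trial, or partitions into singletons if it aborted.

---

**Theorem 3.1** (Partition of random subsets). *Suppose that the sets $J_z$ are independent and that $\Pr[j\in J_z]\le1/\alpha$ for all $j$ and $z$. Algorithm 1 partitions every $Y_j$ into isolated sets, using polynomial time and polynomially many calls to the sampler. With probability at least $1-1/n$ over the draw and the algorithm, each partition has at most $\Lambda(M)$ parts.*

We sketch the proof here and give it in full in the appendix. Consider the potential

$$\Phi_V(S):=L\,|Z\cap S|+\sum_{z\in Z\cap(V\setminus S)}\log_2q_S(z). \tag{7}$$

The main inequality is

$$|B_{V,S}(F)|\le2\big(\Phi_V(S+F)-\Phi_V(S)\big). \tag{8}$$

An aborted trial therefore raises a bounded potential, and this forces $\dim V_{l+1}\le\frac12\dim V_l$. In a trial that does not abort, a set $C$ blocks $O(\alpha L|C|)$ points, of which only $O(L|C|)$ lie in $Y_j$. Each greedy step then removes an $\Omega(1/L)$ fraction of $E$.

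**Theorem 3.2** (Binary NFDA). *For every dataset with $K=2$, an optimal network can be computed in randomized polynomial time. With probability at least $1-1/n$, its width is at most $4\alpha\Lambda(\alpha)+2=\tilde O(\alpha)$.*

The same construction, applied to each coordinate of (3), solves every multiclass instance in polynomial time with $\tilde O(K\alpha)$ neurons. We now improve the dependence on $K$.

## 4. Coded NFDA for Multiclass Problems

### 4.1. Arbitrary Labels

Assume that no two inputs point in opposite directions. Let $\nu$ be the largest number of different labels among the nonzero inputs on one line through the origin. For distinct inputs with a bias coordinate, $\nu=1$.

By (4), each target $v_z$ is a combination of at most $\nu$ class vectors. Algorithm 2 assembles each of these from a random recovery set.

---

**Algorithm 2** Coded multiclass NFDA

**Input:** The dataset and a $(K,\tau)$-code $a_1,\dots,a_M$ with $\tau\ge\nu\alpha$.

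1. Compute $v_z$ and $\Gamma=[c_1\ \cdots\ c_K]$ as in Lemma 2.1(b).
2. For each $z$ and each label $k$ on its line, independently choose a uniformly random recovery set of $k$. Let $J_z$ be the union of the sets chosen for $z$.
3. Solve $v_z=\sum_{j\in J_z}s_{z,j}\,\Gamma a_j$ for scalars $s_{z,j}$.
4. Partition the sets $Y_j=\{z:j\in J_z\}$ by Algorithm 1.
5. For each part $C$ of $Y_j$, form $\phi_{j,C}$ by (5) with the values $s_{z,j}$, $z\in C$.

**Output:** $f(x)=\sum_{j}\sum_C\phi_{j,C}(x)\,\Gamma a_j$.

---

**Theorem 4.1** (Multiclass NFDA).

*(a) Algorithm 2 always returns an optimal network. For a rational code, it runs in time polynomial in the size of the data and the code. With probability at least $1-1/n$, the width is at most $4M\Lambda(M)$. Hence an optimal network of width*

$$\tilde O\big(N(K,\nu\alpha)\big)$$

*exists, and one of width $\tilde O(K+\nu\alpha\sqrt K)$ can be computed in randomized polynomial time.*

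*(b) For all $K,\alpha\ge2$, there is a dataset with $O(K\alpha)$ pairwise non-parallel inputs and density $\alpha$ on which every optimal network has width at least*

$$N(K,\alpha)/4.$$

*There is also a dataset with $O(K\alpha)$ samples, density $\alpha$ and $\nu=2$ on which the maximum in (2) is finite and every maximizer obeys this bound.*

The proof, given in the appendix, has two parts.

**Upper bound:** The recovery sets of a class are disjoint, so a point uses any given code vector with probability at most $1/\alpha$. By Theorem 3.1, each code vector then costs only $\tilde O(1)$ neurons, however many classes use it.

**Lower bound:** We place points on $K-1$ affine lines, with labels alternating between $k$ and $K$ on line $k$. An optimal network must bend at each alternation, while a neuron bends at most once on each line. The neurons responsible for different bends therefore form disjoint recovery sets, and the second layer of *every* optimal network is a code.

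### 4.2. Random Labels

The hard instances align the labels with the geometry of the inputs. For most labelings, a repetition code is enough.

**Theorem 4.2** (NFDA for random labels). *Fix any $n\ge K$ nonzero, pairwise non-parallel inputs of density $\alpha$, and draw their labels independently and uniformly from $[K]$. Outside an event of probability at most $1/n+2e^{-\alpha/5}$, the following hold whenever all classes occur.*

*(a) A randomized polynomial-time algorithm returns an optimal network of width at most $4(\alpha+K)\Lambda(\alpha+K)$.*

*(b) Every optimal network has width at least $\max\{K-1,\ \alpha/(10\ln(5\alpha))\}$.*

## 5. An Example

Consider two categorical features with $D$ levels each, in one-hot form. The $n=D^2$ inputs are $(e_a,e_b)\in\mathbb R^{2D}$. They contain dependent quadruples, so bounds for general position do not apply. Grouping them by $a-b$ modulo $D$ gives $D$ independent sets, so $\alpha\le D$. Take $K=D$ classes.

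Enumeration visits exponentially many patterns. Any method that fits arbitrary targets in $\mathbb R^{K-1}$ needs $m(3D-1)\ge n(D-1)$, that is, $\Omega(n)$ neurons. Theorem 4.1 and Lemma 2.2(c) give an optimal network with $\tilde O(n^{8/11})$ neurons for *every* labeling. Theorem 4.2 gives $\tilde O(\sqrt n)$ neurons for most labelings.

## 6. Conclusion

We have solved ReLU NFDA exactly in fully polynomial time and identified its worst-case width, up to logarithmic factors, with the length of a real code. Two gaps remain. The logarithmic factors may not all be necessary, and the code length is itself not known in all regimes. It is $\Theta(K)$ for $\alpha\le\sqrt K$, but for $\alpha=K$ we only place it between $\Omega(K\log K/\log\log K)$ and $O(K^{16/11})$. Like the theorems they improve, our results concern the unregularized training objective. They make no claim about weight norms or generalization.

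## A. Proofs

*Proof of Lemma 2.1.* Let $\mathcal L$ be the linear space of all sample values of the form (3). Since $(t)_+=(|t|+t)/2$, it contains the values of every network. Conversely, every element of $\mathcal L$ is realized by a network. For each output coordinate, use (5) on the singletons of $Z$, and use $u^Tx=(u^Tx)_+-(-u^Tx)_+$ for the linear term.

Let $f^*$ minimize $\operatorname{tr}S_W$ over the normalized elements of $\mathcal L$. This is a feasible least squares problem with linear equality constraints, so it reduces to a linear system.

Let $f\in\mathcal L$ be normalized. Each coordinate of $f-f^*$ has the same mean on all classes. Any multiple of it can thus be added to any coordinate of $f^*$ without violating the constraints. By first-order optimality, all cross terms between $f^*$ and $f-f^*$ in $S_W$ vanish, so

$$S_W(f)=S_W(f^*)+S_W(f-f^*). \tag{9}$$

Hence $f$ is optimal exactly when $S_W(f-f^*)=0$. This says that $f-f^*$ is constant on each class, and the constants agree because the class means do. If the maximum in (2) is finite, then $S_W(f^*)$ is positive definite. Adding a nonzero positive semidefinite matrix strictly increases its determinant, so every maximizer is optimal. This proves (a).

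In case (b), all $t_i\ge0$, so $Ux_i$ can be absorbed into $t_iv_{z_i}$. The constraints involve only class means, so the Lagrangian has the form $\frac12\operatorname{tr}S_W(f)-\sum_i\lambda_{y_i}^Tf(x_i)$ plus a constant. The residuals sum to zero in each class, and stationarity in $v_z$ reads

$$\sum_{i:z_i=z}t_i\big(\omega_{y_i}(t_iv_z-\mu_{y_i})-\lambda_{y_i}\big)=0.$$

This is (4) with $c_k=\omega_k\mu_k+\lambda_k$. □

*Proof of Lemma 2.2.* Deleting coordinates shows that $N$ is monotone in $K$. Repeating a code gives $N(K,h\tau)\le hN(K,\tau)$. Tensor products of code vectors, with Cartesian products of recovery sets, give

$$N(KK',\tau\tau')\le N(K,\tau)\,N(K',\tau').$$

(a) For a prime $p$, index the coordinates by $\mathbb F_p^2$. Take the $p^2$ unit vectors and the real indicator vectors of the $p^2$ non-vertical lines. A line through $k$, together with the unit vectors of its other points, recovers $e_k$. The $p$ sets obtained in this way are disjoint, so $N(p^2,p)\le2p^2$. Choose $\sqrt K\le p\le2\sqrt K$ and take $\lceil\tau/p\rceil$ copies.

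(b) The $2^\ell$ vectors of $\{0,1\}^\ell$ form an $(\ell,2^{\ell-1})$-code, whose recovery sets for $k$ are the cube edges in direction $k$. Repeating its $h$-th tensor power gives $N(\ell^h,\tau)\le2^h\tau+2^{\ell h}$. Take $\ell=\lceil2^{1/\varepsilon}\rceil$ and $h=\lceil\log_\ell K\rceil$, so that $2^h\le2K^\varepsilon$.

(c) Tensor the $h$-th power of the cube code for $\ell=8$ with the plane code for a prime $2^{4h}\le p\le2^{4h+1}$. This gives $N(2^{11h},2^{11h})\le8\cdot2^{16h}$.

For the lower bound, take a $(K,K)$-code of length $M\ge K$ and put $q=2M/K$. Each coordinate has at least $K/2$ recovery sets of size at most $q$. Keep each code vector independently with probability $\pi=1/(2q)$. The span of the kept vectors has expected dimension at most $K/4$. It contains each $e_k$ with probability at least $1-\exp(-K\pi^q/2)$, so this quantity is at most $1/4$. Hence $K\le(2q)^q$, and $q=\Omega(\log K/\log\log K)$. □

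*Proof of Theorem 3.1.* All recorded sets are isolated, by the remark after (6). Every subspace that occurs is spanned by data points, and membership in (6) is decided by rank computations. Since $B_l(\emptyset)=\emptyset$, every greedy set is nonempty. It remains to bound the number of levels and the number of parts.

We first prove (8). View (7) as a sum over $Z\cap V$, in which each point of $S$ contributes $L$. Since $\log_2q_S(z)\le L-1$, no term decreases when $S$ is replaced by $S+F$, and each point of $(S+F)\setminus S$ gains at least $1$. This accounts for the blocked points in $S+F$.

Now fix an $(S+F)$-class $Q\subseteq V$. It is a union of $S$-classes and also a union of $F$-classes. Two distinct points $z,z'\in Q$ cannot share both their $S$-class and their $F$-class. Indeed, suppose that

$$z'=az+s=bz+f,\qquad s\in S,\ f\in F.$$

Since $z\notin S+F$, we have $a=b$. Then $s=f\in S\cap F=0$, so $z$ and $z'$ are parallel, contrary to the choice of $Z$.

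Let $Q_0$ be a largest $S$-class in $Q$. The class of each point of $Q\setminus Q_0$ at least doubles, so $Q$ gains at least $|Q\setminus Q_0|$. Each blocked point of $Q_0$ has another point in its $F$-class, and that point lies in $Q\setminus Q_0$. Distinct points of $Q_0$ have disjoint $F$-classes. Hence $Q$ contains at most $2|Q\setminus Q_0|$ blocked points. Summing over $Q$ proves (8).

Next, we claim that at all times and for all $l$,

$$V_{l+1}\subseteq V_l\qquad\text{and}\qquad\Phi_{V_l}(V_{l+1})\ge2\alpha L\dim V_{l+1}. \tag{10}$$

This holds initially. An abort at level $l$ enlarges $V_{l+1}$ inside $V_l$ by $|C|$ dimensions. By (8), it raises $\Phi_{V_l}(V_{l+1})$ by more than $2\alpha L|C|$. The condition at level $l+1$ is also preserved, since $\Phi_V(S)$ is nondecreasing in $V$. This proves (10).

By (1), $\Phi_V(S)\le L|Z\cap V|\le\alpha L\dim V$. Together with (10), this gives $\dim V_{l+1}\le\frac12\dim V_l$. Thus at most $\log_2(2r)$ levels are nonzero, and $\sum_{l\ge1}\dim V_l\le r$. Each abort increases this sum, so at most $r$ trials abort in any sequence of trials.

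Imagine running $2nr$ trials on independent draws. The last trial of the algorithm has the same distribution as a uniformly chosen one of these. It therefore aborts with probability at most $1/(2n)$.

Now condition on the spaces $V_l$ at the start of the last trial. They are independent of the given draw. Fix $j$, $l$, and a nonempty $C\subseteq Z\cap V_l$ such that $\operatorname{span}C\cap V_{l+1}=0$ and $|B_l(C)|\le4\alpha L|C|$. Then $|Y_j\cap B_l(C)|$ is a sum of independent Bernoulli variables with mean at most $4L|C|$. The Chernoff bound $\Pr[\xi\ge t]\le2^{-t}$, valid for such sums when $t\ge6\,\mathbb E\xi$, gives

$$\Pr\big[\,|Y_j\cap B_l(C)|\ge24L|C|\,\big]\le(2nM)^{-24|C|}.$$

The probability that this happens for some $j,l,C$ is at most

$$nM\sum_{c\ge1}n^c(2nM)^{-24c}\le\frac1{2n}.$$

Suppose that it does not happen and that the last trial does not abort. When a greedy set $C$ is complete, $E\subseteq Y_j\cap B_l(C)$, so $|E|\le24L|C|$. For each $j$ and $l$, the first step shows that initially $|E|\le24Lr$. Every step then multiplies $|E|$ by at most $1-1/(24L)$. After $\lceil24L\ln r\rceil$ steps, at most $24L$ points remain, and they take at most $24L$ further steps. Each level thus contributes at most $25L\log_2(2r)$ parts to $Y_j$. Summing over the levels gives $\Lambda(M)$. □

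*Proof of Theorem 3.2.* Compute $v_z$ and $U$ by Lemma 2.1. Apply Theorem 3.1 with $M=\alpha$ and each $J_z$ a uniformly random singleton. This partitions $Z$ into isolated sets, and with probability at least $1-1/n$ there are at most $\alpha\Lambda(\alpha)$ of them. Apply (5) to each part with the values $v_z$, and add two neurons for $Ux$. The resulting network takes the values (3), so it is optimal. □

*Proof of Theorem 4.1.* (a) If the label $k$ occurs on the line of $z$, then $c_k=\Gamma e_k$ lies in $\operatorname{span}\{\Gamma a_j:j\in J_z\}$. By (4), the system in step 3 is solvable. By (5), the output satisfies

$$f(x_i)=t_i\sum_{j\in J_{z_i}}s_{z_i,j}\,\Gamma a_j=t_iv_{z_i}=f^*(x_i),$$

so it is optimal. An index $j$ lies in at most one recovery set of each label. Hence $\Pr[j\in J_z]\le\nu/\tau\le1/\alpha$, and Theorem 3.1 gives the stated time and width. The two consequences follow by using a shortest code and the code of Lemma 2.2(a). Both have length polynomial in $n$, so $\Lambda(M)=O(\log^3n)$.

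(b) Let $u_k,u_k',u_k''$, for $k<K$, be the standard basis of $\mathbb R^{3(K-1)}$. The first dataset consists of the points

$$x_{k,i}=u_k+i\,u_k',\qquad k<K,\quad 0\le i\le2\alpha-2,$$

with label $K$ for even $i$ and label $k$ for odd $i$. The second dataset also contains each $u_k''$ twice, with labels $k$ and $K$. The points $x_{k,i}$ lie in independent planes, each containing $2\alpha-1$ pairwise non-parallel points. Both datasets therefore have density $\lceil(2\alpha-1)/2\rceil=\alpha$.

On the second dataset the maximum in (2) is finite. To see this, suppose that $b^TS_W(f^*)b=0$. Then $b^Tf^*$ is constant on each class. Classes $k$ and $K$ share an input, so their constants agree, and normalization gives $b_k=0$ for all $k<K$. Thus $S_W(f^*)$ is positive definite, and every maximizer is optimal by Lemma 2.1(a).

On either dataset, let $f$ be a normalized optimal network of width $m$. By Lemma 2.1(a) and (4), $f$ takes a single value $p_k$ on all points $x_{k',i}$ that have label $k$. In the second dataset, its value at $u_k''$ is a convex combination of $p_k$ and $p_K$. The class means are affinely independent and lie in the affine hull of $p_1,\dots,p_K$. Hence the vectors $p_k-p_K$, $k<K$, form a basis of $\mathbb R^{K-1}$.

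For $h\in[\alpha-1]$, let $R_{k,h}$ be the set of neurons $j$ for which

$$t\mapsto\big((u_k+tu_k')^Tw_j^{(1)}\big)_+$$

is not affine on $[2h-2,2h]$. This function has at most one breakpoint, so the sets $R_{k,h}$ are disjoint for fixed $k$. Only neurons in $R_{k,h}$ contribute to the second difference

$$f(x_{k,2h-2})-2f(x_{k,2h-1})+f(x_{k,2h})=-2(p_k-p_K).$$

Therefore $p_k-p_K\in\operatorname{span}\{w_j^{(2)}:j\in R_{k,h}\}$. After a change of basis, the second layer weights form a $(K-1,\alpha-1)$-code, so $m\ge N(K-1,\alpha-1)\ge\alpha-1$.

Appending $\alpha-1$ copies of a new unit vector gives a $(K,\alpha-1)$-code of length at most $2m$. Two copies of this code have $2\alpha-2\ge\alpha$ recovery sets per coordinate. Hence $N(K,\alpha)\le4m$. □

*Proof of Theorem 4.2.* In this proof, let $e_K$ denote the zero vector of $\mathbb R^{K-1}$. The inputs are pairwise non-parallel, so the values $x_i\mapsto e_{y_i}$ have the form (3). When all classes occur, these values are normalized and have $S_W=0$. By Lemma 2.1(a), the normalized optimal networks are exactly those that take them up to an additive constant.

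(a) Put $h=\lceil\alpha/K\rceil$ and identify $[M]$ with $[K]\times[h]$, so that $\alpha\le M\le\alpha+K$. Let $J_{x_i}=\{(y_i,\xi_i)\}$, where the $\xi_i$ are independent and uniform in $[h]$. These sets are independent uniform singletons, so Theorem 3.1 applies. On each part of $Y_{(k,\xi)}$, use (5) with all values equal to $1$ and output vector $e_k$. The network maps $x_i$ to $e_{y_i}$. Its width is at most $4M\Lambda(M)$ except with probability $1/n$.

(b) The class means of an optimal network affinely span $\mathbb R^{K-1}$, so its width is at least $K-1$.

Let $A\subseteq Z$ attain the maximum in (1). Let $s$ be its size and $\rho$ its rank, and put $a=s/\rho$. Then $\alpha/2\le a\le\alpha\le s$. Suppose that an optimal network of width at most $m$ exists. Summing its first $\lfloor K/2\rfloor$ normalized outputs gives a scalar network that equals the vector $\chi=(\mathbb 1[y_i\le K/2])_{x_i\in A}$ on $A$, up to a constant.

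Homogeneous halfspaces in a space of dimension $\rho$ have VC dimension $\rho$. By the Sauer–Shelah lemma, one neuron has at most $(ea)^\rho$ activation patterns on $A$. Once $m$ patterns are fixed, the possible outputs plus constants lie in a subspace of $\mathbb R^A$ of dimension at most $m\rho+1$. In this subspace, some set of at most $m\rho+1$ coordinates determines the rest.

The entries of $\chi$ are independent, and each takes any given value with probability at most $2/3$. Thus $\chi$ lies in one of these subspaces with probability at most

$$(ea)^{m\rho}\,(2/3)^{s-m\rho-1}\le\tfrac32\exp\big(m\rho\ln(5a)-2s/5\big).$$

For $m\le\alpha/(10\ln(5\alpha))$, we have $m\rho\ln(5a)\le s/5$, so this probability is at most $2e^{-\alpha/5}$. □
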